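\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\trans}{^{\top}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bom}{\bs{\omega}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bW}{\bs{W}}
\newcommand{\corr}{\bs{\Sigma}_{\bmu}}
\newcommand{\norme}{\|\bmu\|}
\newcommand{\Py}{P_{\by}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pairs}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{hypG}{Assumption G}
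\newtheorem*{hypL}{Assumption L}
\newtheorem*{harris}{Harris' theorem}
\theoremstyle{remark}
\newtheorem*{rmq}{Remark}

\title{Ergodicity for the Gibbs Reference Posterior in Universal Kriging:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Universal Kriging with an anisotropic Matérn kernel, the Gibbs reference posterior on the correlation lengths is defined as the stationary distribution of a random-scan sampler. The main theorem of \citet{Mur18} states that this sampler is uniformly ergodic for both tensorized and geometric kernels. For tensorized kernels, we give a short, self-contained proof under weaker hypotheses. For geometric kernels in dimension at least two, we show that the statement is false and prove a corrected version. The posterior still exists, is unique and is approached at an exponential rate, but convergence is uniform on a set of starting points if and only if their correlation lengths are bounded away from zero. All these results rest on one lower bound for the normalizing constants of the conditional posteriors.
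\end{abstract}

\section{Introduction}

Kriging predicts an unknown function from finitely many of its values by treating it as a realization of a Gaussian process \citep{Ste99}. In Universal Kriging, the mean of the process is an unknown element of a given finite-dimensional space. Its covariance depends on a variance and, in anisotropic models, on one correlation length for each coordinate. Anisotropic Matérn kernels come in two forms. The \emph{tensorized} kernel is a product of one-dimensional kernels, and the \emph{geometric} kernel is a function of a rescaled Euclidean distance. \medskip

Reference priors were introduced into Kriging by \citet{BDOS01}, and \citet{Pau05} treated several correlation parameters. \citet{Mur19} proposed to compute the reference posterior of each correlation length given the others and to run a Gibbs sampler on these conditionals. As they need not come from a joint distribution, the existence of a stationary distribution, called the Gibbs reference posterior, has to be proved. For Universal Kriging this is the purpose of Theorem 12 of \citet{Mur18}, which asserts uniform ergodicity for both forms of the kernel. \medskip

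The argument given there, the only one we know of, bounds the conditional priors from below at every point where correlation is low. It classifies the limits of the normalized derivative of the correlation matrix in all directions, counts ties between closest pairs of design points, and uses an assumption on the mean function space to exclude cancellations. The remaining steps, including a continuous extension of the conditionals to the boundary, are adapted from the appendix of \citet{Mur19}.

We need none of these steps. Cancellations at particular points are harmless, because it is enough to bound the \emph{integral} of each unnormalized conditional from below. Along a line parallel to a coordinate axis, a single pair of design points eventually dominates all others, and a single pair cannot cancel. This yields the bound on the integral, and hence explicit tail bounds for the conditionals. These tail bounds prove the theorem for tensorized kernels. They also disprove it for geometric kernels in dimension at least two, for which we determine exactly where convergence is uniform. Our treatment of high correlation is a shortened form of Muré's. \medskip

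Section \ref{Sec:results} defines the sampler and states the results. Appendix \ref{App:kernels} collects facts about Matérn kernels, and Appendix \ref{App:proofs} proves the two theorems. Appendix \ref{App:likelihood} verifies their likelihood assumption for polynomial trends, which completes the counterexample. Apart from classical formulas for Bessel functions and Matérn spectral densities, the only result we import is Harris' ergodic theorem.

\section{The Gibbs reference posterior on the correlation lengths} \label{Sec:results}

\subsection{Definition}

The model consists of the following objects.

\begin{itemize}
\item The design points are $\bx^{(1)},\dots,\bx^{(n)} \in \R^r$, and $\by \in \R^n$ is the vector of observations.
\item The mean function space $\mathcal{F}_p$ has dimension $p \geqslant 0$. Evaluating a basis at the design points gives an $n \times p$ matrix $\bs{H}$, assumed to have rank $p$. Put $m=n-p$.
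\item The columns of the $n \times m$ matrix $\bW$ are an orthonormal basis of $\ker \bs{H}\trans$. We assume that $\bz := \bW\trans \by \neq \bs{0}$, since otherwise the integrated likelihood is infinite.
\item With $\mathcal{K}_\nu$ the modified Bessel function of the second kind, let $k(s) = 2^{1-\nu}\Gamma(\nu)^{-1} s^\nu \mathcal{K}_\nu(s)$ and $k(0)=1$. The correlation kernel is
\[
K(\bx) = \prod_{j=1}^r k(|x_j|) \quad \text{(tensorized)} \qquad \text{or} \qquad K(\bx) = k(\|\bx\|) \quad \text{(geometric)}.
\]
\end{itemize}

\citet{Mur18} takes design points in the unit cube and puts a factor $2\sqrt{\nu}$ in the argument of $k$. We absorb that factor into the design points. Like him, we work with the inverse correlation lengths $\bmu = (1/\theta_1,\dots,1/\theta_r) \in (0,+\infty)^r$; the sampler is invariant under this change of variables. Products and quotients of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. \medskip

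Let $\corr$ be the matrix with entries $K(\bmu(\bx^{(a)}-\bx^{(b)}))$, and let $\bA = \bW\trans \corr \bW$. For a symmetric $m \times m$ matrix $\bs{M}$, let
\[
N(\bs{M}) = \sqrt{\Tr[\bs{M}^2] - m^{-1}\Tr[\bs{M}]^2} = \left\| \bs{M} - m^{-1}\Tr[\bs{M}]\,\bI_m \right\|
\]
be its distance to the multiples of the identity. Up to constant factors, the integrated likelihood and the $i$-th conditional reference prior are
\begin{equation} \label{Eq:def}
L(\bmu) = (\det \bA)^{-1/2} \left(\bz\trans \bA^{-1} \bz\right)^{-m/2},
\qquad
f_i(\bmu) = N\left(\bA^{-1/2} (\partial_{\mu_i}\bA) \bA^{-1/2}\right).
\end{equation}
Write $\bmu_{-i} = (\mu_j)_{j \neq i}$. The $i$-th conditional posterior $\pi_i(\cdot\,|\,\bmu_{-i})$ has density proportional to $\mu_i \mapsto L(\bmu) f_i(\bmu)$. The Markov kernel $\Py$ chooses $i$ uniformly in $\{1,\dots,r\}$ and redraws $\mu_i$ from $\pi_i(\cdot\,|\,\bmu_{-i})$. When $\Py$ has a unique stationary probability distribution $\pi_G$, this is the Gibbs reference posterior, and we put
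\[
\TV_\ell(\bmu) = \sup_{D \text{ Borel}} \left| \Py^\ell(\bmu,D) - \pi_G(D) \right|.
\]
Uniform ergodicity means that $\sup_{\bmu} \TV_\ell(\bmu) \to 0$ as $\ell \to \infty$.

\subsection{Existence and convergence}

For a pair $e=\{a,b\}$ of distinct indices, call $d_{e,i} = |x_i^{(a)} - x_i^{(b)}|$ its \emph{gap} in coordinate $i$.

\begin{hypG}
For each $i$, the $\binom{n}{2}$ gaps $d_{e,i}$ are positive and pairwise distinct.
\end{hypG}

\begin{rmq}
This excludes only a finite union of hyperplanes of $\R^{rn}$, so it holds for almost all design sets.
\end{rmq}

\begin{hypL}
For some $\epsilon>0$, we have $L(\bmu) = O(\norme^\epsilon)$ as $\norme \to 0$.
\end{hypL}

Theorem 12 of \citet{Mur18} claims uniform ergodicity for both kernels and almost all design sets under four hypotheses: $\nu>1$; $n>p+r+2$; every nonzero vector in the range of $\bs{H}$ has more than $2r$ nonzero entries (his Assumption 1); and Assumption L (his Assumption 2). We weaken the first two and drop the third.

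\begin{thm} \label{Thm:main}
Let $\nu \geqslant 1/2$ and $n \geqslant p+2$, and suppose that Assumptions G and L hold. Then all the conditional posteriors are proper, and $\Py$ has a unique stationary probability distribution $\pi_G$. Moreover, there are $C>0$ and $\kappa \in (0,1)$ such that the following holds for all $\bmu$ and $\ell$.
\begin{enumerate}
\item If the kernel is tensorized or $r=1$, then $\TV_\ell(\bmu) \leqslant C\kappa^\ell$. In particular, $\Py$ is uniformly ergodic.
\item If the kernel is geometric, then $\TV_\ell(\bmu) \leqslant C(1+\norme)\kappa^\ell$.
\end{enumerate}
\end{thm}

The second bound gives uniform convergence on bounded sets of starting points $\bmu$. The next result shows that convergence is uniform on no other set.

\begin{thm} \label{Thm:sharp}
Under the hypotheses of Theorem \ref{Thm:main}, let the kernel be geometric and let $r \geqslant 2$. Then $\sup_{\bmu} \TV_\ell(\bmu) = 1$ for every $\ell \geqslant 1$, and the supremum of $\TV_\ell$ over any unbounded set is at least $1-1/r$.
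\end{thm}

Both theorems are proved in Appendix \ref{App:proofs}.

\begin{rmq}
With a geometric kernel and large $\|\bmu_{-i}\|$, the redrawn coordinate is of order $\|\bmu_{-i}\|^{1/2}$; see (\ref{Eq:right}) and (\ref{Eq:left}). A bounded number of steps therefore cannot bring the chain back from arbitrarily far away. The argument that \citet{Mur18} adapts bounds each conditional density from below by a positive function of $\mu_i$ alone \citep[Lemma B.23 of the arXiv version]{Mur19}. By (\ref{Eq:left}), no such function exists for geometric kernels with $r \geqslant 2$, even when $p=0$.
\end{rmq}

The following result, proved in Appendix \ref{App:likelihood}, shows that the hypotheses of both theorems are met in the usual models.

\begin{prop} \label{Prop:likelihood}
Let $\nu>1$ be noninteger and put $q = \lfloor \nu \rfloor$. Suppose that $\mathcal{F}_p$ consists of polynomials of degree less than $q$, and that $n > \binom{r+q}{q}$. Then $n \geqslant p+2$, and for either kernel and almost all design sets, Assumption L holds for every $\by$ outside a proper linear subspace of $\R^n$.
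\end{prop}

\begin{cor}
Theorem 12 of \citet{Mur18} is false for geometric kernels.
\end{cor}

\begin{proof}
Take $r=2$, $\nu=3/2$ and $n=6$, and let $\mathcal{F}_p$ be the constants. Then $n>p+r+2$, and a nonzero constant vector has $6>2r$ nonzero entries. By Proposition \ref{Prop:likelihood}, Assumption L holds for almost all design sets and almost all $\by$. By Theorem \ref{Thm:sharp}, $\Py$ is not uniformly ergodic for almost all these choices.
\end{proof}

\section{Conclusion}

Under Assumption L, the Gibbs reference posterior exists for almost every design set with at least $p+2$ points, with no further condition on the mean function space. The sampler converges to it exponentially fast from every starting point. The claim of uniform ergodicity holds for tensorized kernels and in dimension one. For geometric kernels in higher dimension, it must be restricted to initial correlation lengths bounded away from zero. \medskip

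Subject to the same restriction, Theorem \ref{Thm:main} and Proposition \ref{Prop:likelihood} contain Propositions 13 and 14 of \citet{Mur18}. For polynomial mean function spaces, they also establish the conjecture on arbitrary noninteger smoothness made in the conclusion of that paper, again with this restriction. We have not addressed whether Assumption L can be removed.

\appendix

\section{Matérn kernels} \label{App:kernels}

From now on, $\nu \geqslant 1/2$, $m \geqslant 2$ and Assumption G holds. The smallest of all gaps is denoted by $d$. The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on the model and on $\by$, but not on $\bmu$. \medskip

We use four classical formulas \citep[10.29.4, 10.40.2, 10.32.9 and 10.32.10]{NIST}:
\begin{gather*}
(s^\nu \mathcal{K}_\nu(s))' = -s^\nu \mathcal{K}_{\nu-1}(s), \qquad
\mathcal{K}_\nu(s) \sim \sqrt{\pi/(2s)}\,\exp(-s) \quad (s \to \infty), \\
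\mathcal{K}_\nu(s) = \int_0^\infty \exp(-s\cosh v)\cosh(\nu v)\,dv, \qquad
k(s) = \E \exp\left(-\frac{s^2}{4\tau}\right), \quad \tau \sim \mathrm{Gamma}(\nu,1).
\end{gather*}
Since $|\nu-1| \leqslant \nu$, the first three show that $h := -k'/k = \mathcal{K}_{\nu-1}/\mathcal{K}_\nu$ takes values in $(0,1]$ and tends to $1$ at infinity. Now $k(s+\Delta)/k(s) = \exp(-\int_s^{s+\Delta} h)$. Hence $0 < -k' \leqslant k \leqslant 1$ on $(0,+\infty)$, and
\begin{equation} \label{Eq:ratio}
\exp(-\Delta) \leqslant \frac{k(s+\Delta)}{k(s)} \leqslant C \exp(-\Delta/2) \qquad (s,\Delta \geqslant 0).
\end{equation}
Likewise, as $s \to \infty$,
\begin{equation} \label{Eq:asymp}
\log|k'(s)| \sim -s, \qquad \frac{k'(s+\Delta)}{k(s)} \to -\exp(-\Delta) \quad \text{locally uniformly in } \Delta \geqslant 0.
\end{equation}

The kernel $K$ is the characteristic function of a probability density $\widehat{K}$. This density is proportional to $\prod_j (1+\omega_j^2)^{-\nu-1/2}$ in the tensorized case and to $(1+\|\bom\|^2)^{-\nu-r/2}$ in the geometric case \citep[Chapter 2]{Ste99}. So for $\bxi \in \R^n$,
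\begin{equation} \label{Eq:spectral}
\bxi\trans \corr \bxi = \int_{\R^r} |F_{\bxi}(\bom)|^2 \, \frac{\widehat{K}(\bom/\bmu)}{\mu_1 \cdots \mu_r} \, d\bom,
\qquad F_{\bxi}(\bom) := \sum_{a=1}^n \xi_a \exp\left(\mathrm{i}\,\bom\trans \bx^{(a)}\right).
\end{equation}

The first estimate in the next lemma is of a type familiar in scattered data approximation; see \citet{NW92} and \citet[Chapter 12]{Wen05}. The second estimate and its spectral proof are due to \citet[Appendix C.2]{Mur18}.

\begin{lem} \label{Lem:matrix}
The eigenvalues of $\bA$ lie between $c\min(1,\norme)^{2\nu}$ and $n$. Moreover, $f_i(\bmu) \leqslant C/\mu_i$.
\end{lem}

\begin{proof}
We have $K(\bx) = \E\exp(-\sum_j x_j^2/(4\tau_j))$, where the Gamma variables $\tau_j$ are independent in the tensorized case and all equal in the geometric case. Thus $\corr$ is the expectation of a random Gaussian kernel matrix, which is positive semidefinite with unit diagonal. Let $\mu_j$ be the largest coordinate of $\bmu$. The event $\tau_j \leqslant d^2\mu_j^2/(4\log(2n))$ has probability at least $c\min(1,\norme)^{2\nu}$. On this event all off-diagonal entries lie in $[0,1/(2n)]$, so the eigenvalues of the random matrix are at least $1/2$. This gives the lower bound for $\corr$, and $\Tr \corr = n$ gives the upper bound. Both pass to $\bA$, because $\bW$ has orthonormal columns.

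For either kernel, the logarithmic derivative of $\widehat{K}(\bom/\bmu)/(\mu_1\cdots\mu_r)$ with respect to $\mu_i$ is at most $(2\nu+r)/\mu_i$ in absolute value. We may therefore differentiate (\ref{Eq:spectral}) under the integral sign, and we get $|\bxi\trans(\partial_{\mu_i}\corr)\bxi| \leqslant (2\nu+r)\mu_i^{-1}\,\bxi\trans\corr\bxi$. Taking $\bxi = \bW\bA^{-1/2}\bs{v}$ shows that the eigenvalues of $\bA^{-1/2}(\partial_{\mu_i}\bA)\bA^{-1/2}$ are at most $(2\nu+r)/\mu_i$ in absolute value.
\end{proof}

\section{Proofs of Theorems \ref{Thm:main} and \ref{Thm:sharp}} \label{App:proofs}

Assumption L is in force throughout this appendix. Let $\bw_1\trans,\dots,\bw_n\trans$ be the rows of $\bW$, and let $\pairs$ be the set of pairs $e=\{a,b\}$ such that $\bw_a$ and $\bw_b$ are both nonzero. This set is nonempty, since $\bW$ has rank $m \geqslant 2$. Writing $K_e(\bmu)$ for the $(a,b)$ entry of $\corr$, we have
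\begin{equation} \label{Eq:pairs}
\bA = \bI_m + \sum_{e \in \pairs} K_e(\bmu)\bB_e, \qquad \bB_e := \bw_a\bw_b\trans + \bw_b\bw_a\trans.
\end{equation}
In particular, $\bA \to \bI_m$ as $\norme \to \infty$. The matrix $\bB_e$ is nonzero because $\bw_a\trans\bB_e\bw_b>0$. Its quadratic form vanishes on the orthogonal complement of $\bw_a$, which is nontrivial. So $\bB_e$ is not a multiple of the identity:
\begin{equation} \label{Eq:nonscalar}
N(\bB_e)>0 \qquad \text{for all } e \in \pairs.
\end{equation}

Fix a coordinate $i$, and abbreviate $t=\mu_i$, $\bu=\bmu_{-i}$ and $d_e=d_{e,i}$. If $r=1$, then $\bu$ is empty and $\|\bu\|=0$. For $t \geqslant 0$,
\begin{equation} \label{Eq:Ke}
K_e(t,\bu) =
\begin{cases}
k(td_e)\,K_e(0,\bu) & \text{(tensorized)},\\[2pt]
k\big(\sqrt{t^2d_e^2+\rho_e^2}\big) & \text{(geometric)},
\end{cases}
\end{equation}
where $\rho_e = (\sum_{j \neq i}\mu_j^2 d_{e,j}^2)^{1/2}$ lies between $c\|\bu\|$ and $C\|\bu\|$. Put
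\[
g(t,\bu) = L(\bmu)f_i(\bmu), \qquad Z(\bu) = \int_0^\infty g(t,\bu)\,dt, \qquad S(t,\bu) = \sum_{e\in\pairs}K_e(t,\bu).
\]
All the derivatives $\partial_t K_e$ are negative and bounded. Hence (\ref{Eq:pairs}) and Lemma \ref{Lem:matrix} give
\begin{equation} \label{Eq:f_upper}
f_i(\bmu) \leqslant C\min(1,\norme)^{-2\nu}\,|\partial_t S|, \qquad |\partial_t S| = -\partial_t S \leqslant C.
\end{equation}

\subsection{High correlation: $\norme \leqslant 1$}

As in \citet{Mur18}, Assumption L enters the argument in combination with two upper bounds on the prior.

\begin{lem} \label{Lem:high}
There is $\delta>0$ such that $g(t,\bu) \leqslant Ct^{\delta-1}$ whenever $\norme \leqslant 1$.
\end{lem}

\begin{proof}
By Lemma \ref{Lem:matrix}, $L$ is bounded outside every neighborhood of the origin. So $L \leqslant C\norme^\epsilon$ for all $\norme \leqslant 1$, and we may assume that $\delta := \epsilon/(2\nu) \leqslant 1$. A weighted geometric mean of the bounds $f_i \leqslant C/t$ and $f_i \leqslant C\norme^{-2\nu}$ gives $f_i \leqslant Ct^{\delta-1}\norme^{-\epsilon}$.
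\end{proof}

\subsection{Low correlation: $\norme \geqslant 1$}

In this region, Lemma \ref{Lem:matrix} and (\ref{Eq:f_upper}) give
\begin{equation} \label{Eq:low}
c \leqslant L(\bmu) \leqslant C, \qquad g(t,\bu) \leqslant -C\,\partial_t S(t,\bu).
\end{equation}
Together with Lemma \ref{Lem:high}, this shows that $Z(\bu) \leqslant C$ for all $\bu$. We now turn to lower bounds.

\begin{lem} \label{Lem:local}
For every $R>0$, there are an interval $J \subset (0,+\infty)$ of length $1$ and a constant $c_R>0$ such that $g(t,\bu) \geqslant c_R$ whenever $t \in J$ and $\|\bu\| \leqslant R$.
\end{lem}

\begin{proof}
Let $t \to \infty$; all limits below are uniform over $\|\bu\| \leqslant R$. By (\ref{Eq:asymp}) and (\ref{Eq:Ke}), we have $\log|\partial_t K_e| = -td_e+o(t)$. By Assumption G, a unique pair $e_0 \in \pairs$ has the smallest gap $d_e$, so $\partial_t\bA/\partial_t K_{e_0} \to \bB_{e_0}$. Since $\bA \to \bI_m$, it follows that $f_i/|\partial_t K_{e_0}| \to N(\bB_{e_0})$, which is positive by (\ref{Eq:nonscalar}). As $L \geqslant c$, any unit interval far enough to the right will do.
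\end{proof}

Thus $0<Z(\bu)<\infty$, and the conditional posteriors $g/Z$ are proper. The next estimate is the main step.

\begin{prop} \label{Prop:Z}
For all $\bu$, we have $Z(\bu) \geqslant c\,S(0,\bu)$.
\end{prop}

\begin{proof}
Suppose that $Z(\bu)/S(0,\bu) \to 0$ along some sequence of vectors $\bu$. Then $Z(\bu) \to 0$, so Lemma \ref{Lem:local} forces $\|\bu\| \to \infty$. Consequently $\bA \to \bI_m$ uniformly in $t$. Passing to a subsequence, we may assume that $K_e(0,\bu)/S(0,\bu) \to b_e$ for every $e \in \pairs$, with $\sum_e b_e=1$. We claim that for a suitable scale $\lambda=\lambda(\bu)$ and profile $\phi$,
\begin{equation} \label{Eq:profile}
\frac{\lambda\,(\partial_t K_e)(\lambda s,\bu)}{S(0,\bu)} \longrightarrow b_e d_e\,\phi'(sd_e) \qquad (s>0,\ e \in \pairs).
\end{equation}

For the tensorized kernel, (\ref{Eq:Ke}) gives this at once with $\lambda=1$ and $\phi=k$.

For the geometric kernel, take $\lambda^2=\min_{e \in \pairs}\rho_e$ and $\phi(s)=\exp(-s^2/2)$. With $\sigma=(\lambda^2s^2d_e^2+\rho_e^2)^{1/2}$, the left side of (\ref{Eq:profile}) equals
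\[
sd_e^2 \cdot \frac{\lambda^2}{\sigma} \cdot \frac{k'(\sigma)}{k(\rho_e)} \cdot \frac{K_e(0,\bu)}{S(0,\bu)}.
\]
The two middle factors are at most $1$ in absolute value, which settles the case $b_e=0$. If $b_e>0$, then $k(\rho_e)/k(\lambda^2) \geqslant K_e(0,\bu)/S(0,\bu)$ stays away from $0$, so $\rho_e-\lambda^2$ is bounded by (\ref{Eq:ratio}). Hence $\sigma=\rho_e+s^2d_e^2/2+o(1)$ and $\lambda^2/\sigma \to 1$. By (\ref{Eq:asymp}), the third factor tends to $-\exp(-s^2d_e^2/2)$. This proves the claim. \medskip

Now substitute $t=\lambda s$ in $Z(\bu)$, use $L \geqslant c$, and apply Fatou's lemma:
\[
0 = \lim \frac{Z(\bu)}{S(0,\bu)} \geqslant c\int_0^\infty N\Big(\sum_{e\in\pairs} b_e d_e\,\phi'(sd_e)\,\bB_e\Big)\,ds.
\]
Let $e_1$ be the pair with the smallest gap among those with $b_e>0$. For both profiles, $\phi'(sd_e)/\phi'(sd_{e_1}) \to 0$ as $s\to\infty$ whenever $d_e>d_{e_1}$. So the integrand is equivalent to $b_{e_1}d_{e_1}|\phi'(sd_{e_1})|\,N(\bB_{e_1})$. By (\ref{Eq:nonscalar}) it is positive for large $s$, which is a contradiction.
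\end{proof}

\begin{cor} \label{Cor:tails}
Let $0 \leqslant t_1<t_2 \leqslant \infty$, and set $K_e(\infty,\bu)=0$. If $t_1 \geqslant 1$ or $\|\bu\| \geqslant 1$, then
\[
\pi_i\big((t_1,t_2)\,|\,\bu\big) \leqslant C\max_{e\in\pairs}\frac{K_e(t_1,\bu)-K_e(t_2,\bu)}{K_e(0,\bu)}.
\]
\end{cor}

\begin{proof}
By (\ref{Eq:low}) and Proposition \ref{Prop:Z}, the left side is at most $C\,(S(t_1,\bu)-S(t_2,\bu))/S(0,\bu)$. This quotient is a weighted average of those on the right side.
\end{proof}

\subsection{Convergence of the sampler}

Say that a set $D$ is \emph{small} for a Markov kernel $Q$ if there is a nonzero measure $\psi$ such that $Q(x,\cdot) \geqslant \psi$ for all $x \in D$. We use the following consequence of Theorem 1.2 of \citet{HM11}.

\begin{harris}
Let $V$ be a measurable function with values in $[0,+\infty)$ such that $QV \leqslant \gamma V+C$ for some $\gamma \in (0,1)$. Suppose that every set $\{V \leqslant R\}$ is small for $Q$. Then $Q$ has a unique stationary probability distribution $\pi$, and the total variation distance from $Q^\ell(x,\cdot)$ to $\pi$ is at most $C'(1+V(x))\kappa^\ell$ for some $C'>0$ and $\kappa \in (0,1)$.
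\end{harris}

The case $V=0$ is Doeblin's theorem, which suffices for tensorized kernels. If the conclusion holds for a power $Q$ of $\Py$, then it holds for $\Py$, with other constants. Indeed, $\pi\Py$ is stationary for $Q$ and so equals $\pi$, every distribution stationary for $\Py$ is stationary for $Q$, and $\Py$ does not increase total variation distances.

\begin{lem} \label{Lem:small}
Every box $(0,R]^r$ is small for $\Py^r$.
\end{lem}

\begin{proof}
Using Lemma \ref{Lem:local} and $Z \leqslant C$, choose unit intervals $J_1,\dots,J_r$ one after the other, so that the density of $\pi_i(\cdot\,|\,\bu)$ has a positive lower bound on $J_i$, uniformly for $\bu$ in the bounded set $J_1\times\dots\times J_{i-1}\times(0,R]^{r-i}$. With probability $r^{-r}$, the first $r$ steps update the coordinates $1,\dots,r$ in this order. So for all $\bmu\in(0,R]^r$, the measure $\Py^r(\bmu,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $J_1\times\dots\times J_r$.
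\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Suppose first that the kernel is tensorized. This includes the case $r=1$, where the two kernels coincide. Corollary \ref{Cor:tails} and (\ref{Eq:Ke}) give $\pi_i((R,\infty)\,|\,\bu) \leqslant Ck(Rd)$ for all $R \geqslant 1$, $i$ and $\bu$. Fix $R$ so that this is at most $1/2$. Updating the coordinates in order shows that $\Py^r(\bmu,(0,R]^r) \geqslant (2r)^{-r}$ for every $\bmu$. By Lemma \ref{Lem:small}, the whole space is small for $\Py^{2r}$, and Doeblin's theorem applies. \medskip

Suppose now that the kernel is geometric and $r \geqslant 2$. Then $K_e(t,\bu)=k(\rho_e+\Delta_e)$, where
\[
\Delta_e = \frac{t^2d_e^2}{\sqrt{t^2d_e^2+\rho_e^2}+\rho_e}
\qquad \text{satisfies} \qquad
c\min\left(t,\frac{t^2}{\|\bu\|}\right) \leqslant \Delta_e \leqslant C\,\frac{t^2}{\|\bu\|}.
\]
Corollary \ref{Cor:tails}, the two sides of (\ref{Eq:ratio}) and the inequality $1-\exp(-\Delta) \leqslant \Delta$ yield
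\begin{align}
\pi_i\big((t,\infty)\,|\,\bu\big) &\leqslant C\exp(-ct)+C\exp(-ct^2/\|\bu\|) && \text{if } t \geqslant 1, \label{Eq:right}\\
\pi_i\big((0,t]\,|\,\bu\big) &\leqslant Ct^2/\|\bu\| && \text{if } \|\bu\| \geqslant 1. \label{Eq:left}
\end{align}
Integrating (\ref{Eq:right}) shows that the mean of $\pi_i(\cdot\,|\,\bu)$ is at most $C(1+\|\bu\|^{1/2})$. Therefore $V(\bmu)=\mu_1+\dots+\mu_r$ satisfies
\[
\Py V \leqslant \left(1-\frac1r\right)V+C\big(1+\sqrt{V}\big) \leqslant \left(1-\frac{1}{2r}\right)V+C'.
\]
Iterating gives an inequality of the same form for $\Py^r$. By Lemma \ref{Lem:small}, Harris' theorem applies to $\Py^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:sharp}]
For $T \geqslant 1$, let $D_T$ be the set of vectors with at most one coordinate greater than $T$. Suppose that a step of the chain leaves untouched some coordinate greater than $T^3$. By (\ref{Eq:left}), the redrawn coordinate exceeds $T$, so that the chain lands outside $D_T$, except with probability at most $C/T$.

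Every step taken from outside $D_{T^3}$ is of this kind. Applying the observation successively with $T^{3^{\ell-1}},\dots,T^3,T$ in place of $T$ gives
\[
\Py^\ell(\bmu,D_T) \leqslant C\ell/T \qquad \text{for all } \bmu \notin D_{T^{3^\ell}}.
\]
Hence $\sup_{\bmu}\TV_\ell(\bmu) \geqslant \pi_G(D_T)-C\ell/T$, and the right side tends to $1$ as $T\to\infty$.

An unbounded set contains a point $\bmu$ with at least one coordinate greater than $T^{3^\ell}$. The same argument applies from this point unless the first step updates that coordinate. So $\Py^\ell(\bmu,D_T) \leqslant 1/r+C\ell/T$, and letting $T\to\infty$ gives the second assertion.
\end{proof}

\section{Proof of Proposition \ref{Prop:likelihood}} \label{App:likelihood}

We bound the likelihood by comparing the extreme eigenvalues of $\bA$, an approach used by \citet{Mur21} for isotropic kernels.

\begin{proof}
There are $\binom{r+q}{q}$ monomials of degree at most $q$, so $p<\binom{r+q}{q}<n$ and $n \geqslant p+2$. Identify each monomial with its vector of values on the design set. For almost all design sets these vectors are linearly independent, since one of their maximal minors is a nonzero polynomial in the design points. Fix such a design set satisfying Assumption G. The monomials span a proper subspace of $\R^n$, and we take $\by$ outside it. \medskip

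Choose $\bxi$ orthogonal to this subspace with $\bxi\trans\by=1$. Then $\bxi=\bW\bs{v}$ for some $\bs{v}$, and $\bs{v}\trans\bz=1$. Taylor's formula gives $|F_{\bxi}(\bom)| \leqslant C\min(1,\|\bom\|)^{q+1}$, whence
\[
|F_{\bxi}(\bmu\bom)|^2 \leqslant C\sum_{j=1}^r \min(1,\norme\,|\omega_j|)^{2q+2}.
\]
Both kernels restrict to $k$ on the coordinate axes, so each marginal of $\widehat{K}$ is proportional to $(1+\omega_j^2)^{-\nu-1/2}$. By (\ref{Eq:spectral}),
\[
\bs{v}\trans\bA\bs{v} = \int_{\R^r} |F_{\bxi}(\bmu\bom)|^2\widehat{K}(\bom)\,d\bom
\leqslant C\int_0^\infty \min(1,\norme w)^{2q+2}\,w^{-2\nu-1}\,dw = C'\norme^{2\nu},
\]
where the last integral converges because $0<\nu<q+1$. The Cauchy--Schwarz inequality $1 \leqslant (\bs{v}\trans\bA\bs{v})(\bz\trans\bA^{-1}\bz)$ now gives $\bz\trans\bA^{-1}\bz \geqslant c\norme^{-2\nu}$. \medskip

Next, for each $j$, fix a vector $\bs{\eta}_j$ that has scalar product $1$ with $x_j^q$ and is orthogonal to all the other monomials of degree at most $q$. It is orthogonal to the columns of $\bs{H}$, so it lies in the range of $\bW$. Let $\mu_j$ be the largest coordinate of $\bmu$. For $\bom\in[1,2]^r$ and small $\norme$,
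\[
|F_{\bs{\eta}_j}(\bmu\bom)| = (\mu_j\omega_j)^q/q!+O(\norme^{q+1}) \geqslant c\norme^q.
\]
By (\ref{Eq:spectral}), the largest eigenvalue of $\bA$ is therefore at least $c\norme^{2q}$. By Lemma \ref{Lem:matrix}, the other $m-1$ eigenvalues are at least $c\norme^{2\nu}$. Substituting in (\ref{Eq:def}), we obtain for small $\norme$
\[
L(\bmu) \leqslant C\norme^{-q-\nu(m-1)+\nu m} = C\norme^{\nu-q}.
\]
So Assumption L holds with $\epsilon=\nu-q>0$.
\end{proof}

\end{document}
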